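# How many extra arcs does it take to beat the 2-long chain under disruptions?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the worst-case sales of flexibility designs with $n\ge4$ unit-capacity plants and $n$ products, non-binding arc capacities and symmetric demand uncertainty. Up to $\alpha<2n$ arcs and a given number of plants may be disrupted. Mehmanchi, Bidkhori and Prokopyev (2020) proved that no connected design with $2n$ arcs outperforms the 2-long chain in this model. We show that the chain is also at least as good as designs with more arcs, and we determine how many more. For every even $\alpha\ge2$ and every $n$ in this range, we give the exact number of extra arcs up to which no connected design outperforms the chain. It equals $\alpha-1$ when $n\ge3\alpha^2/2$. It equals 2 when $\alpha=0$ and $n\ge5$. For odd $\alpha$ and $n$ sufficiently large in terms of $\alpha$, it equals $\alpha+2\sqrt\alpha+O(1)$. The same guarantees hold for disconnected designs if each acyclic component is counted as one more arc.

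**KEYWORDS** Process flexibility; long chain; disruptions; worst-case analysis; sparse bipartite graphs

## 1. Introduction

A manufacturer that enables its plants to make several products can shift capacity when demand changes or a production line fails. Each plant-product link, or arc, is costly, so sparse designs are of particular interest. The best known is the 2-long chain of Jordan and Graves (1995), a single cycle through all $n$ plants and $n$ products.

Mehmanchi, Bidkhori and Prokopyev (2020), hereafter MBP, evaluated this design against worst-case demand, plant disruptions and arc disruptions. They proved that it is at least as robust as every design in which each product has two suppliers (their Theorem 2), and as every connected design with $2n$ arcs (their Theorem 3).

Both results compare the chain with designs of its own size. A firm worried about disruptions may instead buy more arcs, and may rearrange the entire network as it does so. This paper asks how many arcs the firm must buy before its worst-case sales can improve.

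### 1.1. Results and contributions

We work in the model of MBP, with a balanced system, unit plant capacities, non-binding arc capacities and symmetric uncertainty. The *excess* of a design is its number of arcs, minus $2n$, plus its number of acyclic components. A connected design with $2n+t$ arcs, $t\ge0$, has excess $t$.

Let $\tau(n,\alpha)$ be the largest $t$ such that, under $\alpha$ arc disruptions, the chain is at least as robust as every design of excess at most $t$. The comparison must hold for all symmetric demand sets and all numbers of plant disruptions. Theorem 3 of MBP concerns connected designs of excess zero.

In Section 3, we turn the comparison into a condition that is symmetric in plants and products. In Sections 4.1 and 4.2, we use it to compute $\tau(n,\alpha)$ exactly for all $n\ge4$ and all even $\alpha$ with $2\le\alpha<2n$. In Section 4.3, we treat odd $\alpha$ in large systems, up to an additive constant. In particular:

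| Arc disruptions | System size | $\tau(n,\alpha)$ |
|---|---|---|
| $\alpha=0$ | $n\ge5$ | $2$ |
| $\alpha\ge2$ even | $n\ge3\alpha^2/2$ | $\alpha-1$ |
| $\alpha$ odd | $n\ge n_0(\alpha)$ | $\alpha+2\sqrt\alpha+O(1)$ |

All upper bounds come from explicit connected designs. We also show that $\tau(n,\alpha)\ge1$ whenever $n\ge4$ and $\alpha<2n$, so the class in Theorem 3 of MBP is enlarged throughout this range.

### 1.2. Literature review

Simchi-Levi and Wei (2015) introduced the plant cover index and established the worst-case superiority of the chain without disruptions. MBP extended the index and the superiority results to disruptions. These two papers are the closest to ours. We are not aware of an earlier result showing that the chain is at least as robust as all connected designs of a larger size.

For expected sales, Simchi-Levi and Wei (2012) proved that the chain is optimal among 2-regular designs, whereas Désir *et al.* (2016) found better disconnected designs with $2n$ arcs. Chen *et al.* (2025) bound the expected sales of the chain under random disruptions. Li *et al.* (2026) determine the asymptotic degree needed to approach full flexibility. These works address different performance criteria from ours.

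For $\alpha=0$, our symmetric condition asks for plant and product sets with no arc between them. When the two sets have equal size, they form a *bihole* in the sense of Axenovich *et al.* (2020) and Ehard *et al.* (2020).

Two of our elementary steps are borrowed. Deleting a vertex of degree one together with its neighbor is the rule of Karp and Sipser (1981), also used by Ehard *et al.* (2020). Growing a connected set of degree-two products is the idea behind the earlier superiority results; compare Lemma 4 of MBP.

## 2. Definitions

### 2.1. Flexibility designs and their excess

Let $A$ and $B$ be the sets of plants and products, with $|A|=|B|=n$. A design is a bipartite graph $\mathcal D\subseteq A\times B$, possibly with isolated vertices. The 2-long chain $\mathcal{LC}_2$ is a cycle through all $2n$ vertices.

For $T\subseteq B$ and $U\subseteq A$, let $\mathcal N(T)$ be the set of neighbors of $T$, and let $e(T,U)$ be the number of arcs between $T$ and $U$. Let $\deg_T(a)$ be the number of neighbors of plant $a$ in $T$. We write $x^+=\max\{x,0\}$.

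**Definition 1.** The *excess* of $\mathcal D$ is
$$\operatorname{ex}(\mathcal D)=|\mathcal D|-2n+(\text{number of acyclic components of }\mathcal D).$$

Equivalently, it is the least number of arcs whose removal leaves at most one cycle in each component. Hence deleting vertices never increases the excess, and $|\mathcal D|\le2n+\operatorname{ex}(\mathcal D)$.

### 2.2. Demand and disruption uncertainty sets

Demand belongs to a nonempty set $\mathcal U_d\subseteq\mathbb R^n_+$ that is closed under permutations of coordinates. Any $\alpha$ or fewer arcs and any $\gamma$ or fewer plants may be disrupted.

**Assumption 1.** *Plants have capacity one, and arcs have capacity at least one.*

Sales equal the maximum flow from plants to products in the surviving design. The robust measure $R(\mathcal D)$ is the infimum of sales over all demands and disruptions. Unless stated otherwise, $n\ge4$ and $0\le\alpha<2n$.

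**Definition 2.** For a given $\alpha$, the chain *dominates* $\mathcal D$ if $R(\mathcal{LC}_2)\ge R(\mathcal D)$ for every $\mathcal U_d$ and every $\gamma$. Otherwise, $\mathcal D$ *beats* the chain. The largest $t$ such that the chain dominates every design of excess at most $t$ is denoted by $\tau(n,\alpha)$.

Throughout, we set
$$j=\begin{cases}\lfloor\alpha/2\rfloor,&\alpha\ge1,\\-1,&\alpha=0,\end{cases}\qquad h=\alpha-j\ge1.$$

For $1\le t\le n$, split $n-t$ into $t$ nonnegative integers that differ by at most one. Let $M(n,t)$ be the sum of the $h$ largest, or of all of them if $h\ge t$. Set $M(n,0)=n$. Then $M(n-1,t)\ge M(n,t)-1$ for $n>t$, and
$$\frac{\min\{h,t\}}{t}(n-t)\le M(n,t)\le n-t\qquad(t\ge1).\tag{1}$$

## 3. Robust measure and PCID

For $0\le z\le n$, define
$$f_{\mathcal D}(z)=\min\{|W|:\ W\subseteq A,\ T\subseteq B,\ |T|=z,\ e(T,A\setminus W)\le\alpha\}.$$
This is the Plant Cover Index under Disruptions (PCID) of MBP, indexed by the number of products outside the cover. It is nondecreasing in $z$. Lemma 3 of MBP, applied with $Q=2$, gives
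$$f_{\mathcal{LC}_2}(z)=\min\{n,(z-j)^+\}\qquad(1\le z\le n).\tag{2}$$

The next formula is also due to MBP (their equation (10)). We include its short proof.

**Lemma 1.** *Let $\varphi(k)=\inf_{\mathbf d\in\mathcal U_d}\sum_{i=1}^kd_i$. Then*
$$R(\mathcal D)=\min_{0\le z\le n}\{(f_{\mathcal D}(z)-\gamma)^++\varphi(n-z)\}.$$

*Proof.* Arc capacities do not bind. By the max-flow min-cut theorem, sales equal the minimum over $T\subseteq B$ of two terms: the demand outside $T$, plus the number of surviving plants joined to $T$ by a surviving arc. For fixed $T$, the infimum of the first term is $\varphi(n-|T|)$, by symmetry. Minimizing the second over disruptions and over sets of size $z$ gives $(f_{\mathcal D}(z)-\gamma)^+$. □

Call a pair of integers $(z,u)$ *critical* if $0\le z,u\le n$ and $z+u=n+j$. Define
$$\mu_{\mathcal D}(z,u)=\min\{e(T,U):\ T\subseteq B,\ U\subseteq A,\ |T|=z,\ |U|=u\}.$$

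**Lemma 2.** *The chain dominates $\mathcal D$ if and only if $\mu_{\mathcal D}(z,u)\le\alpha$ for every critical pair. If a critical pair violates this inequality, then for some $\mathcal U_d$ we have $R(\mathcal D)\ge R(\mathcal{LC}_2)+1$ for all $\gamma\le n-u$.*

*Proof.* For a critical pair, $\mu_{\mathcal D}(z,u)\le\alpha$ is equivalent to $f_{\mathcal D}(z)\le n-u=z-j$. By (2) and monotonicity, these inequalities together imply $f_{\mathcal D}\le f_{\mathcal{LC}_2}$. Lemma 1 then gives dominance.

If one of them fails, then $z\ge1$ and $f_{\mathcal D}(z)>n-u=f_{\mathcal{LC}_2}(z)$. Let $\mathcal U_d$ consist of all vectors with $z$ entries equal to $n$ and the others zero. By Lemma 1, every design has robust measure $(f(z)-\gamma)^+$ for this set, which proves the second claim. □

The condition in Lemma 2 is unchanged when plants and products exchange roles. We use this symmetry repeatedly.

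## 4. Worst-case performance of the 2-long chain

### 4.1. Superiority over designs with more arcs

We begin with two technical lemmas. They, and Proposition 1, hold without the restrictions $n\ge4$ and $\alpha<2n$.

**Lemma 3.** *Let $(z,u)$ be critical, and let $T\subseteq B$ satisfy $|T|=z$ and $|\mathcal N(T)|\le z+h$. Then $\mu_{\mathcal D}(z,u)\le\alpha$ if either of the following holds:*

(i) *$\sum_a\deg_T(a)\le2z$;*

(ii) *$\alpha$ is odd, $\sum_a\min\{\deg_T(a),2\}\le2z+1$, and at most $z-j$ plants have $\deg_T(a)\ge3$.*

*Proof.* Let $W$ consist of $z-j$ plants with the largest values of $\deg_T$, and let $U=A\setminus W$. We may assume $e(T,U)>0$. Let $k$ be the maximum of $\deg_T$ on $U$.

If $k=1$, then $e(T,U)=|\mathcal N(T)|-|W|\le h+j=\alpha$.

If $k\ge2$, every plant of $W$ has at least two neighbors in $T$. Under (i), this gives $e(T,U)\le2z-2|W|=2j\le\alpha$. Under (ii), we must have $k=2$, so
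$$e(T,U)=\sum_a\min\{\deg_T(a),2\}-2|W|\le2j+1=\alpha.\qquad□$$

Now let $\Gamma$ be a multigraph with $n$ vertices and $n-s$ edges, where $s\ge0$. Let $\Gamma_0$ be the union of its components that contain a cycle, counting two parallel edges as a cycle. Suppose $\Gamma_0$ has $\rho\ge0$ more edges than vertices.

The other components, which we call the *trees* of $\Gamma$, number $s+\rho$. They include the isolated vertices. The *weight* $w(F)$ of a tree $F$ is its number of edges. Let $\omega$ be the total weight of the $(s-h)^+$ lightest trees.

**Lemma 4.** *For every $0\le z\le n-s-\omega$, some $z$ edges of $\Gamma$ have at most $z+h$ endpoints in total. Moreover, $n-s-\omega\ge M(n,s)$.*

*Proof.* List the edges one component at a time, keeping the listed part of each component connected. Start with the components of $\Gamma_0$, and continue with the trees from heaviest to lightest.

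An initial segment within $\Gamma_0$ has at most one more endpoint than it has edges. A longer initial segment of length at most $n-s-\omega$ meets at most $h+\rho$ trees. Its number of endpoints therefore exceeds its length by at most $-\rho+(h+\rho)=h$.

The last claim is immediate if $s\le h$. Otherwise, take the weights of the $s-1$ lightest trees, together with the number of all remaining edges. These $s$ integers sum to $n-s$, and the $h$ largest sum to $n-s-\omega$. Moving a unit from one entry to another that is smaller by at least two never increases the sum of the $h$ largest. Hence that sum is at least $M(n,s)$. □

**Proposition 1.** *Let $\operatorname{ex}(\mathcal D)\le t\le n$. If $(z,u)$ is critical and $\min\{z,u\}\le M(n,t)$, then $\mu_{\mathcal D}(z,u)\le\alpha$.*

*Proof.* By symmetry, assume $z\le M(n,t)\le n-t$. We use induction on $n$. The case $z=0$ is trivial.

If $u=n$, then $z=j$, and it suffices to show that the $z$ products of smallest degree have total degree at most $2z$. If they did not, every other product would have degree at least three. This would give $|\mathcal D|>2z+3(n-z)\ge2n+t$, a contradiction.

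Now let $z\ge1$ and $u\le n-1$, so that $n>t$. Suppose that a product $b$ has degree at most one. Delete $b$ and one plant, choosing the neighbor of $b$ if there is one. The resulting design $\mathcal D'$ has excess at most $t$, and $(z-1,u)$ is critical for it. Since $b$ has no neighbor in $\mathcal D'$,
$$\mu_{\mathcal D}(z,u)\le\mu_{\mathcal D'}(z-1,u).\tag{3}$$
As $z-1\le M(n-1,t)$, the induction hypothesis applies.

Otherwise, every product has degree at least two. Since $|\mathcal D|\le2n+t$, at least $n-t$ products have degree exactly two. View $n-t$ of them as the edges of a multigraph on $A$. Lemma 4 provides a set $T$ of $z$ such products with $|\mathcal N(T)|\le z+h$, and Lemma 3(i) completes the proof. □

**Theorem 1.** *Let $0\le t\le n$, and suppose that*
$$2M(n,t)+1\ge n+j.\tag{4}$$
*Then the chain dominates every design of excess at most $t$. In particular, it dominates every connected design with at most $2n+t$ arcs.*

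*Proof.* Every critical pair has $\min\{z,u\}\le\lfloor(n+j)/2\rfloor\le M(n,t)$. Apply Proposition 1 and Lemma 2. □

**Remark 1.** Since $j\le n-1$, condition (4) always holds for $t=0$ and $t=1$. The case $t=0$ contains Theorem 3 of MBP. Their Theorem 2 follows from the last paragraph of the proof of Proposition 1 with $t=0$, because that paragraph uses only the product degrees. □

### 4.2. Designs that beat the chain

Our examples consist of a *core* and several *ears*. The core is a connected bipartite graph whose degrees are two or four. An ear is a path from a core plant to a core product, whose interior vertices are new and have degree two. Its interior contains equally many plants and products, and we call this number its *size*.

Each core vertex of core degree two is an end of exactly one ear. The other core vertices are ends of no ear.

Fix a critical pair and sets $T,U$ of sizes $z,u$. Put $W=A\setminus U$, $S=B\setminus T$ and $X=T\cup W$. An arc leaving $X$ joins either $T$ to $U$ or $W$ to $S$. In the latter case we call it *free*. Let $\kappa$ be the number of core arcs leaving $X$, and let $\eta$ be the number of free ear arcs.

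**Lemma 5.** *In every such design, $e(T,U)=2j+\eta+\kappa/2$.*

*Proof.* Every vertex has degree two plus half its core degree, where the core degree is zero outside the core. Subtract the degree sum of $W$ from that of $T$. Writing $e_c$ for counts of core arcs, we obtain
$$e(T,U)-e(S,W)=2(|T|-|W|)+\tfrac12\big(e_c(T,U)-e_c(S,W)\big).$$
Now substitute $|T|-|W|=j$, $e(S,W)=\eta+e_c(S,W)$ and $\kappa=e_c(T,U)+e_c(S,W)$. □

Replacing $X$ by its complement exchanges $T$ with $U$ and plants with products, and it preserves $\kappa$ and $\eta$. In all examples below we use the critical pair
$$z=\lfloor(n+j)/2\rfloor,\qquad u=\lceil(n+j)/2\rceil.\tag{5}$$

For $2\le t\le n$, define $\mathcal D_t$ as follows. Its core is the cycle with arcs $a_ib_i$ and $a_ib_{i+1}$, where indices are taken modulo $t$. Its $i$th ear joins $a_i$ to $b_{i+2}$. The ear sizes sum to $n-t$ and differ by at most one.

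No arc is repeated. For $t\ge3$, the ends of an ear are nonadjacent in the core, and for $t=2$ both ears have positive size. Thus $\mathcal D_t$ is a connected design with $2n+t$ arcs.

**Theorem 2.** (i) *Let $\alpha\ge2$ be even and $0\le t\le n$. If (4) fails, then $t\ge2$ and $\mathcal D_t$ beats the chain. Consequently, $\tau(n,\alpha)$ is the largest $t\le n$ that satisfies (4).*

(ii) *If $\alpha=0$ and $n\ge5$, then $\mathcal D_3$ beats the chain.*

*Proof.* (i) Remark 1 gives $t\ge2$. Both numbers in (5) exceed $M(n,t)$. Suppose $e(T,U)\le\alpha=2j$. Lemma 5 gives $\eta=\kappa=0$, so the core lies entirely inside or entirely outside $X$.

If it lies outside, each ear meeting $X$ has at least two arcs leaving $X$, and none of them is free. At most $j=h$ ears can therefore meet $X$, so $z\le M(n,t)$. If it lies inside, the same argument for the complement gives $u\le M(n,t)$. Both conclusions are false, so Lemma 2 applies.

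The formula for $\tau$ now follows from Theorem 1, since (4) fails at $t=n$.

(ii) The core is a hexagon, and the ears join opposite vertices. Each ear has size less than $\lceil n/3\rceil$, while $z,u\ge\lceil n/3\rceil$. Suppose $e(T,U)=0$. Then $\eta+\kappa/2=2$, and every arc leaving $X$ has its plant in $X$. There are three cases.

- If $\kappa=0$, then $X$ or its complement avoids the core. As $\eta=2$, that set lies in the interior of one ear.
- If $\kappa=2$, then $X$ meets the core in a path whose ends are plants. A path with three vertices would give $\eta\ge3$. So $X$ contains just one core plant, or its complement contains just one core product. As $\eta=1$, the rest of that set lies in the interior of one ear.
- If $\kappa=4$, then $X$ meets the core in two paths whose ends are plants. As $\eta=0$, their union is invariant under the map to opposite vertices. This is impossible, because that map is an automorphism of the hexagon that exchanges plants and products.

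In the first two cases, $\min\{z,u\}$ is at most the size of an ear, a contradiction. □

**Corollary 1.** *If $n\ge5$, then $\tau(n,0)=2$. If $\alpha\ge1$ and $n\ge\max\{4,3\alpha^2/2\}$, then $\tau(n,\alpha)=\alpha-1$ for even $\alpha$, and $\tau(n,\alpha)\ge\alpha$ for odd $\alpha$.*

*Proof.* For $\alpha=0$ we have $M(n,2)=\lceil(n-2)/2\rceil$, so (4) holds at $t=2$. Theorem 2(ii) gives the upper bound.

For $\alpha\ge1$, take $t=2h-1$, which equals $\alpha-1$ for even $\alpha$ and $\alpha$ for odd $\alpha$. By (1), $2M(n,t)+1\ge n-t+n/t$. This is at least $n+j$, because $t(t+j)\le3\alpha^2/2\le n$.

Finally, let $t=\alpha=2j$, and write $n-t=qt+r$ with $0\le r<t$. Then $2M(n,t)=qt+2\min\{j,r\}\le n-j$, so (4) fails. □

**Example 1.** For $n=30$ and $\alpha=2,4,6,10,20$, Theorem 2 gives $\tau=1,3,4,7,10$, respectively. Thus, under 20 arc disruptions, the 60 arcs of the chain perform at least as well as every connected design with 70 arcs, whereas $\mathcal D_{11}$, with 71 arcs, beats the chain. □

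### 4.3. An odd number of arc disruptions

By (2), the chain loses nothing when $\alpha$ rises from $2j\ge2$ to $2j+1$. A competing design may lose something, and for large $\alpha$ this raises the threshold by a term of order $\sqrt\alpha$. In this subsection, $\alpha=2j+1$ and $h=j+1$.

**Proposition 2.** *For odd $\alpha$ and $n$ sufficiently large in terms of $\alpha$, some connected design with fewer than $2n+\alpha+2\sqrt\alpha+11$ arcs beats the chain.*

*Proof.* Put $L=\lceil\sqrt\alpha/2\rceil+1$ and $N=\alpha+2L+3$. Since $\sqrt\alpha+2\le2L<\sqrt\alpha+4$, we have $4L\le N\le4L^2$.

Take a cycle on $L$ plants and $L$ products, and double every arc. Subdivide each of the $4L$ arcs by between one and $L$ new plants and equally many new products, using $N$ new plants in total. This graph is the core.

Pair its new plants with its new products, and join each pair by an ear. Choose positive ear sizes that sum to $n-N-L$ and differ by at most one. The resulting design has $2n+N+2L<2n+\alpha+2\sqrt\alpha+11$ arcs.

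Suppose $e(T,U)\le2j+1$ for the pair (5). Lemma 5 gives $\eta\le1$ and $\kappa\le2$. A doubled cycle is 4-edge-connected, so its $2L$ original vertices lie on one side of $X$. Suppose first that they lie outside. Then $X$ meets at most one subdivided arc, so it contains at most $2L$ core vertices.

At most $e(T,U)+\eta\le2j+2$ ear arcs leave $X$. For each ear meeting $X$, the number of its ends in $X$ plus the number of its arcs leaving $X$ is at least two. Hence at most $j+1+L=N/2-1$ ears meet $X$, and
$$z\le L+(N/2-1)\lceil n/N\rceil.$$
This contradicts (5) for large $n$. If the original vertices lie inside $X$, the same bound holds for $u$. Lemma 2 completes the proof. □

For the matching lower bound, we use the extra unit allowed in Lemma 3(ii) to place products of degree three in $T$. Each such product lets $T$ contain one more tree. We carry out this argument for products and for plants, and then add the two estimates.

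**Proposition 3.** *There are absolute constants $\alpha_0$ and $c_0$ with the following property. If $\alpha\ge\alpha_0$ is odd, $\alpha<t\le\alpha+2\sqrt\alpha-c_0$, and $n$ is sufficiently large in terms of $\alpha$, then the chain dominates every design of excess at most $t$.*

*Proof.* Suppose that $\alpha<t\le\alpha+2\sqrt\alpha$, that $\operatorname{ex}(\mathcal D)\le t$, and that $\mu_{\mathcal D}(z,u)>\alpha$ for a critical pair. We show that $t\ge\alpha+2\sqrt\alpha-O(1)$. All implied constants are absolute, and $\alpha$ is assumed to exceed an absolute constant. Note that $t=2j+O(\sqrt t)$.

**Step 1: reduction to minimum degree two.** By Proposition 1, every large counterexample satisfies
$$z,u>h(n-t)/t\ge n/3.\tag{6}$$
In particular, $z,u>j$, and hence $z,u<n$.

Assume $z\le u$. While there is a product of degree at most one, apply the deletion in (3). This preserves the counterexample and the value of $u$, so the system keeps at least half its original size. By (6), $z$ remains at least one sixth of that original size.

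Next, apply the symmetric deletion while there is a plant of degree at most one. This preserves $z$, so the system stays large. It also preserves the degrees of the remaining products. Finally, add arcs until there are exactly $2n+t$, where $n$ is now the size of the reduced system. Adding arcs cannot decrease $\mu_{\mathcal D}$.

We may thus assume that all degrees are at least two and $|\mathcal D|=2n+t$. We may also assume that $m=n/t$ is as large as we wish in terms of $t$; in particular, $m\ge2t$. We no longer assume $z\le u$. By (6) and $z+u=n+j$,
$$z,u\le(t-h)m+t.\tag{7}$$

**Step 2: the trees have nearly equal weights.** Let $\Gamma$ be the multigraph on $A$ whose edges are all the degree-two products. The number $s$ of other products satisfies
$$t-s=\sum_{b\in B}(\deg b-3)^+\ge0.$$
Use the notation of Lemma 4. That lemma and Lemma 3(i) give $z>n-s-\omega$. By (7), we get $\omega>hm-2t\ge jm$, and in particular $s>h$.

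Let $\bar w$ be the largest weight among the $s-h$ lightest trees. Then
$$(s-h)\bar w>jm,\qquad(h+\rho)\bar w<(t-j)m.$$
Since $s\le t$ and $\rho\ge0$, these inequalities give $\bar w=m(1+O(t^{-1/2}))$. Substituting back gives $t-s+\rho=O(\sqrt t)$. Also,
$$\sum_F(\bar w-w(F))^+=(s-h)\bar w-\omega=O(\sqrt t)\,m,$$
where the sum is over all trees. As there are $O(t)$ trees,
$$\sum_F\big(1-w(F)/m\big)^+=O(\sqrt t).\tag{8}$$

Let $Z$ be the number of isolated vertices of $\Gamma$, and put $C=t-s+Z$. By (8), $C=O(\sqrt t)$.

Primes will denote the corresponding quantities with plants and products exchanged. They obey the same bounds. In particular, the isolated vertices of $\Gamma$ have total degree in $\mathcal D$ at most $3Z+(t-s')=O(\sqrt t)$.

**Step 3: using products of degree three.** Let $H$ be the set of products of degree three. Since $s-|H|\le t-s$, we have $|H|=t-O(\sqrt t)$.

In each tree with at least one edge, designate two leaves as *terminals*. For each isolated vertex $a$ of $\Gamma$, create one terminal for each arc of $\mathcal D$ at $a$, adjacent only to the product on that arc. The number of terminals is
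$$2(s+\rho)+\sum_{a\text{ isolated}}(\deg a-2).\tag{9}$$

For $Y\subseteq H$, let $\nu(Y)$ be the number of terminals adjacent to $Y$. Call $Y$ *admissible* if
$$|Y|\le j/3\qquad\text{and}\qquad\nu(Y)\le2|Y|+2\rho+1.$$
A tree is *touched* if it contains a neighbor of $Y$. An admissible set touches at most $j$ trees. So at least $r=s-h-|Y|>0$ trees are untouched. Let $\omega(Y)$ be the total weight of the $r$ lightest untouched trees. We claim that
$$z>n-t-\omega(Y).\tag{10}$$

Suppose not. Start with $Y$ and all edges of $\Gamma_0$ and of the touched trees. This set has at most $n-s-\omega<z$ elements, because fewer than $h$ trees are touched and each of the $h$ heaviest trees weighs at least $\bar w\ge|Y|$.

Extend it to a set $T$ of $z$ products by adding edges of untouched trees, avoiding the $r$ lightest. Add them one tree at a time, keeping the chosen part of each tree connected. There are enough edges because (10) fails. At most $h+\rho+|Y|$ trees meet $\mathcal N(T)$, so
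$$|\mathcal N(T)|\le(z-|Y|)-\rho+(h+\rho+|Y|)=z+h.$$

Now consider the contributions to $\sum_a\min\{\deg_T(a),2\}$.

- The plants of $\Gamma_0$ contribute at most twice its number of edges, minus $2\rho$.
- An untouched tree contributes at most twice its number of chosen edges.
- A touched tree $F$ contributes at most $2w(F)$ plus the number of its terminals adjacent to $Y$. For an isolated vertex this is immediate. Otherwise, each of its $w(F)-1$ nonterminal plants contributes at most two, and a terminal contributes two or one according to whether it is adjacent to $Y$.

The total is at most $2(z-|Y|)-2\rho+\nu(Y)\le2z+1$. Moreover, at most $t\le z-j$ plants have degree at least three in $\mathcal D$. Lemma 3(ii) gives $\mu_{\mathcal D}(z,u)\le\alpha$, a contradiction. This proves (10).

Next we bound $\omega(Y)$. Let $p$ be the number of touched isolated vertices, and let $q$ be the number of other touched trees. Let $\lambda$ be the sum of $(1-w(F)/m)^+$ over these $q$ trees. By (8), $p+\lambda=O(\sqrt t)$.

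The untouched trees include $Z-p$ isolated vertices and at least $s-Z-q$ other trees. Their total weight is at most $m(t-q+\lambda)$. By averaging,
$$\frac{\omega(Y)}m\le(r-Z+p)\frac{t-q+\lambda}{s-Z-q}=(r-Z+p)+\frac{r-Z+p}{s-Z-q}\,(C+\lambda).$$
Here $r-Z=t-C-h-|Y|>0$. Since $q\le3|Y|\le j$, the last fraction is at most $\frac12+O\big((\sqrt t+|Y|)/t\big)$. Together with (10), this yields
$$\frac zm\ge j+\frac C2+|Y|-p-\lambda-O\Big(1+\frac{|Y|}{\sqrt t}\Big).\tag{11}$$

By (7), $z/m\le j+O(\sqrt t)$. Therefore **every admissible set has size $O(\sqrt t)$**, and the error term in (11) is $O(1)$.

**Step 4: finding many admissible sets.** Consider the bipartite graph between $H$ and the terminals adjacent to $H$. A connected subgraph consisting of $y$ products and all their terminals has at most $3y$ edges, and hence at most $2y+1$ terminals. Call a component *tight* if it attains this bound. All three arcs of each product in a tight component lead to terminals.

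Let $K$ be the number of tight components, and let $Y_0$ be the set of products in the other components. Put $\sigma=2|Y_0|-\nu(Y_0)\ge0$. By (9),
$$K-\sigma=\nu(H)-2|H|\le K_0+2\rho,\tag{12}$$
where
$$K_0=2(s-|H|)+\sum_{a\text{ isolated}}(\deg a-2)=O(\sqrt t).$$

List the products of $Y_0$, followed by those of the $\min\{K,\sigma+2\rho+1\}$ largest tight components. Proceed one component at a time, keeping its listed products and their terminals connected. Every initial segment $Y$ satisfies $\nu(Y)\le2|Y|+2\rho+1$, so it is admissible if $|Y|\le j/3$. By Step 3, the entire list has length $O(\sqrt t)$.

Since $|H|=t-O(\sqrt t)$, it follows that $K>\sigma+2\rho+1$. It also follows that each tight component has $O(\sqrt t)$ products, and that the tight components together have $t-O(\sqrt t)$ products. Hence $K=\Omega(\sqrt t)$.

The listed tight components are the largest ones, so
$$\frac{\sigma+2\rho+1}{K}\big(t-O(\sqrt t)\big)=O(\sqrt t).$$
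Thus $\sigma+2\rho=O(K/\sqrt t)$. Substituting in (12) gives first $K=O(\sqrt t)$, and then
$$K\le K_0+O(1).\tag{13}$$

**Step 5: combining the two sides.** The product set of each tight component is admissible. A tree with at least one edge is touched by at most two tight components, since they can touch it only at its terminals. An isolated vertex $a$ is touched by at most $\deg a$ of them.

By Step 2, the sum of $p+\lambda$ over all tight components is therefore $O(\sqrt t)$. Averaging (11) over the $K=\Omega(\sqrt t)$ tight components, and arguing symmetrically for plants, we obtain
$$\frac zm\ge j+\frac C2+\frac tK-O(1),\qquad\frac um\ge j+\frac{C'}2+\frac t{K'}-O(1).\tag{14}$$

We also have
$$K_0+K_0'\le2(C+C').\tag{15}$$
To see this, consider a plant of degree $k$. Let $\iota=1$ if it is isolated in $\Gamma$, and $\iota=0$ otherwise. It contributes $\iota(k-2)+2\cdot\mathbb 1_{\{k\ge4\}}$ to the left side and $2\iota+2(k-3)^+$ to the right side. The first quantity is at most the second for every $k\ge2$. The same holds for products.

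Finally, $(z+u)/m=t+j/m\le t+1$. Adding the inequalities in (14) and using (13) and (15), we get
$$t\ge2j+\Big(\frac K4+\frac tK\Big)+\Big(\frac{K'}4+\frac t{K'}\Big)-O(1).$$
Each term in parentheses is at least $\sqrt t\ge\sqrt\alpha$. Hence $t\ge\alpha+2\sqrt\alpha-O(1)$, and the proposition follows from Lemma 2. □

**Theorem 3.** *There is an absolute constant $c$ such that, for every odd $\alpha$ and all $n$ sufficiently large in terms of $\alpha$,*
$$\alpha+2\sqrt\alpha-c\le\tau(n,\alpha)\le\alpha+2\sqrt\alpha+10.$$

*Proof.* Proposition 2 gives the upper bound. The lower bound follows from Proposition 3 when $\alpha$ is large, and from Corollary 1 for the finitely many remaining values after increasing $c$. □

## 5. Conclusion

In a balanced system with unit capacities and symmetric uncertainty, the worst-case superiority of the 2-long chain extends beyond designs of its own size. For even $\alpha\ge2$, the single inequality (4) describes exactly how far it extends. For odd $\alpha$ in large systems, the threshold is $\alpha+2\sqrt\alpha+O(1)$. In particular, adding at most $\tau(n,\alpha)$ arcs to the chain leaves its worst-case sales unchanged for every symmetric demand set and every number of plant disruptions.

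These conclusions concern the worst case only, and the same arcs may well improve expected sales. The exact threshold for odd $\alpha$ remains open, as do analogues for unbalanced systems and unequal capacities.

## References

Axenovich, M., Sereni, J.-S., Snyder, R. and Weber, L. (2020) Bipartite independence number in graphs with bounded maximum degree. arXiv:2002.10930.

Chen, L., Chou, M.C. and Sun, Q. (2025) Process flexibility: A distribution-free approach to long chain resilience. *Operations Research*, doi:10.1287/opre.2023.0430.

Désir, A., Goyal, V., Wei, Y. and Zhang, J. (2016) Sparse process flexibility designs: Is the long chain really optimal? *Operations Research*, **64**(2), 416–431.

Ehard, S., Mohr, E. and Rautenbach, D. (2020) Biholes in balanced bipartite graphs. arXiv:2004.03245.

Jordan, W.C. and Graves, S.C. (1995) Principles on the benefits of manufacturing process flexibility. *Management Science*, **41**(4), 577–594.

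Karp, R.M. and Sipser, M. (1981) Maximum matchings in sparse random graphs, in *Proceedings of the 22nd Annual Symposium on Foundations of Computer Science*, IEEE, pp. 364–375.

Li, W., Niu, X., Wei, Y. and Xu, J. (2026) Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Mehmanchi, E., Bidkhori, H. and Prokopyev, O.A. (2020) Analysis of process flexibility designs under disruptions. *IISE Transactions*, doi:10.1080/24725854.2020.1759162.

Simchi-Levi, D. and Wei, Y. (2012) Understanding the performance of the long chain and sparse designs in process flexibility. *Operations Research*, **60**(5), 1125–1141.

Simchi-Levi, D. and Wei, Y. (2015) Worst-case analysis of process flexibility designs. *Operations Research*, **63**(1), 166–185.
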